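# Learning Probabilistic Databases from Sampled Answers: A Dichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query over a tuple-independent probabilistic database (TI-PDB) returns a random relation. The cost of deriving answer probabilities from the parameters is well understood. This paper addresses the inverse problem: *given independent samples of the answer, find parameters that reproduce its distribution*. We classify this problem for every self-join-free conjunctive query. Call a query *aligned* if any two atoms that share an existential variable have the same head variables. We show that (i) every aligned query is learnable in polynomial time, even when its evaluation is #P-hard. For every other query we show that (ii) parameter learning is intractable unless RP = NP; (iii) learning from approximate frequencies needs $2^{n^{\Omega(1)}}$ frequencies or precision $2^{-n^{\Omega(1)}}$, unconditionally; and (iv) under a sparse noisy-parity assumption, no efficient learner can output *any* program that samples the answer distribution. The lower bounds also apply to two-layer noisy-or networks. The last two rest on a construction that hides a parity of many bits inside such a monotone network.

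## 1. INTRODUCTION

The parameters of a probabilistic database have to be obtained before it can be queried. Meneghetti, Kennedy and Gatterbauer [23] proposed to learn them from sampled query answers. In their model an observation may be the whole relation returned by a non-Boolean query. Their algorithm searches for a local optimum, and their experiments show that it does not always approach the database that generated the evidence. This leaves a basic question open: for which queries can *any* efficient algorithm succeed?

**Example 1 (Running example)** *Relation $R(\text{name},\text{firm})$ records who consults for whom, and $T(\text{firm})$ records which firms have an open project. Every week we see the result of*

$$q_1(X,Z) :- R(X,Z),\,T(Z).$$

*Consider two hypotheses:*

| tuple | $\theta$ | $\theta'$ |
|---|---|---|
| $R$(Eve, Acme) | .8 | .5 |
| $R$(Ian, Acme) | .4 | .25 |
| $T$(Acme) | .5 | .8 |

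*Under both, Eve is returned with probability .4 and Ian with probability .2. Whole answers tell the hypotheses apart: the two names appear together with probability .16 under $\theta$ and .10 under $\theta'$. In fact the ratio $(.4\cdot.2)/.16$ recovers the parameter of $T(\text{Acme})$.*

We ask the learner to reproduce the distribution of the whole answer, within total variation distance $\varepsilon$. This goal makes sense even when the parameters are ambiguous.

**Example 1 (continued)** *Suppose the weekly report omits the firms:*

$$q_2(X) :- R(X,Z),\,T(Z).$$

*This query still has a safe plan. Nevertheless, we show that it cannot be learned efficiently, and that it is the only obstruction to learning.*

The boundary for learning is incomparable with the one that Dalvi and Suciu [10] found for inference:

| query | inference | learning |
|---|---|---|
| $q_1(X,Z) :- R(X,Z),T(Z)$ | PTIME | PTIME |
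| $q_2(X) :- R(X,Z),T(Z)$ | PTIME | hard |
| $q_3(X) :- R(X,Y),S(X,Y,Z),T(X,Z)$ | #P-hard | PTIME |
| $q_4(X) :- R(X,Y),S(Y,Z),T(Z)$ | #P-hard | hard |

We make the following contributions:

1. **A learner for aligned queries.** It solves one linear program, performs no probabilistic inference, and assumes nothing about the data or the parameters (Section 4).
2. **Hardness of parameter learning.** For every other query, fitting the parameters is NP-hard, even when a perfect fit is promised (Section 5).
3. **Hardness for arbitrary hypotheses.** For the same queries, replacing TI-PDBs by a richer model does not help. This is unconditional for learners that use approximate frequencies, and conditional for general learners (Section 6).

## 2. BACKGROUND

### 2.1 Relational Databases

We consider a fixed conjunctive query $q$ with $r$ atoms. It is *self-join-free*: no relation name occurs twice. As usual we push selections into the database, so that each atom is a list of distinct variables. Variables are either *head* variables or *existential* ones. An instance $D$ is a set of $n$ tuples, and $q(D)$ is the relation that $q$ returns on it.

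Link two atoms when they share an existential variable. The connected groups of atoms are the *components* of $q$.

### 2.2 Tuple-independent Probabilistic Databases

A TI-PDB consists of an instance $D$ and parameters $\theta\in[0,1]^D$. A random world $W$ contains each tuple $t$ independently with probability $\theta_t$. The *answer distribution* $P_\theta$ is the law of $q(W)$. The *distance* between two distributions is their total variation distance.

## 3. LEARNING FROM SAMPLED ANSWERS

We adopt the distribution-learning model of Kearns et al. [20].

**Definition 1 (Learner)** *A learner for $q$ receives $D$, an accuracy $\varepsilon\in(0,1)$, and independent samples from $P_\theta$, for an arbitrary unknown $\theta$. With probability at least $2/3$ it must output a distribution within distance $\varepsilon$ of $P_\theta$. A* parameter learner *outputs $P_{\hat\theta}$, specified by a rational $\hat\theta\in[0,1]^D$. A* generator learner *outputs any circuit that maps random bits to a relation. A learner is* efficient *if it runs in time polynomial in $n$ and $1/\varepsilon$.*

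Sample size is never the obstacle. The distance between $P_\theta$ and $P_{\theta'}$ is at most $\|\theta-\theta'\|_1$. Hence the minimum-distance estimate over a grid [12] learns every query from $O(n\varepsilon^{-2}\log(n/\varepsilon))$ samples, in exponential time.

The algorithms of [14, 23] read their evidence as a list of relative frequencies. The next definition, which follows Kearns [19], captures any method that relies on such frequencies up to a given precision.

**Definition 2 (Statistical learner)** *A statistical learner sees no samples. It adaptively submits functions $f$ from relations to $[0,1]$, and for each it receives an arbitrary number within a given* tolerance *of $\mathbb E_{P_\theta}[f]$. Its running time and the form of its output are unrestricted.*

**Definition 3 (Aligned query)** *A query is* aligned *if any two atoms that share an existential variable contain the same head variables.*

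One of our lower bounds needs a cryptographic assumption. A *noisy $k$-equation* for $s\in\{0,1\}^m$ consists of independent uniform indices $i_1,\dots,i_k\in\{1,\dots,m\}$ and the label $s_{i_1}+\dots+s_{i_k} \bmod 2$, flipped with probability $\eta$.

**Assumption 1 (Sparse noisy parity)** *There is $\eta\in(0,1/2)$ such that the following holds for every $d$ and all sufficiently large $k$. No randomized algorithm running in time $m^{O(\log m)}$ distinguishes, with advantage $1/4$ for all large $m$, between $m^d$ noisy $k$-equations for a uniform $s$ and $m^d$ equations with uniform labels.*

Assumptions of this kind are well studied [1, 2]. For $d<k/2$ the best known attacks take time $2^{m^{\Omega(1)}}$; see [21] for sum-of-squares lower bounds.

**Theorem 1 (Dichotomy)** *Let $q$ be a self-join-free conjunctive query with $r$ atoms.*

*If $q$ is aligned, it has an efficient parameter learner. The learner needs only the joint frequencies of at most $r$ output-tuples at a time, to inverse-polynomial tolerance.*

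*If $q$ is not aligned, then:*

- *(a) it has no efficient parameter learner, unless RP = NP;*
- *(b) for some constant $\mu>0$, no statistical learner achieves $\varepsilon=1/10$ with $2^{n^\mu}$ functions and tolerance $2^{-n^\mu}$;*
- *(c) it has no efficient generator learner, unless Assumption 1 fails.*

The next three sections prove this theorem.

## 4. LEARNING ALIGNED QUERIES

### 4.1 Simple case: conjunctions

Consider independent bits, where bit $u$ is true with unknown probability $p_u$. Let $\mathcal A$ be a known family of $K$ sets, each containing at most $r$ bits. A set is *present* when all its bits are true. A sample reveals which sets are present. For $F\subseteq\mathcal A$, the probability that all sets in $F$ are present is

$$M(F)=\prod_{u\in\bigcup F}p_u. \tag{1}$$

Thus $\ln M(F)$ is linear in the logarithms of the parameters. We show that a few of these linear forms control the whole distribution.

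Given a subfamily $\mathcal H\subseteq\mathcal A$, call two bits of $\bigcup\mathcal H$ *twins* if they belong to the same sets of $\mathcal H$. For a vector $\Delta$ indexed by bits, write $\Delta(U)=\sum_{u\in U}\Delta_u$.

**Lemma 1** *If $|\Delta(\bigcup F)|\le\gamma$ for every $F\subseteq\mathcal H$ with $|F|\le r$, then $|\Delta(U)|\le2^r\gamma$ for every twin class $U$.*

Proof. Choose $e_1\in\mathcal H$ containing $U$. For each of the at most $r-1$ bits in $e_1\setminus U$, choose a set of $\mathcal H$ that separates it from $U$. This gives sets $e_1,\dots,e_j$ with $j\le r$. Let $I$ index those that contain $U$, and let $I'$ index the others, which are disjoint from $U$. Then

$$U=\bigcap_{i\in I}e_i\setminus\bigcup_{i\in I'}e_i.$$

Since $I\neq\emptyset$, inclusion-exclusion gives

$$\Delta(U)=\sum_{J\subseteq I}(-1)^{|J|+1}\,\Delta\Big(\bigcup_{i\in J\cup I'}e_i\Big).$$

There are at most $2^r$ terms, each bounded by $\gamma$. □

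> **Algorithm 1: Fit**
>
> **Data:** family $\mathcal A$, accuracy $\varepsilon$, samples
>
> 1. Set $\tau=\varepsilon/(8K)$, $\gamma=\varepsilon/(2^{r+3}rK)$ and $\delta=\gamma(\tau/2)^r/2$.
> 2. For every $F\subseteq\mathcal A$ with $1\le|F|\le r$, compute an estimate $\hat M(F)$ within $\delta$ of $M(F)$.
> 3. Call $e$ *heavy* if $\hat M(\{e\})\ge\tau$, and *light* otherwise.
> 4. By linear programming, find $w\ge0$ such that
>    - $|w(\bigcup F)+\ln\hat M(F)|\le2\gamma$ for every estimated $F$ that consists of heavy sets;
>    - $w(e)\ge\ln\frac1{2\tau}$ for every light $e$.
> 5. Return $\hat p_u=\exp(-w_u)$.

**Proposition 1** *With probability at least $2/3$, Algorithm 1 returns a distribution within distance $\varepsilon$ of the true one. For fixed $r$ it runs in time polynomial in $K/\varepsilon$.*

Proof. By Hoeffding's inequality, $O(\delta^{-2}r\log(2K))$ samples make all estimates accurate with probability $2/3$. Assume that they are.

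The program is feasible. A heavy set has $M(\{e\})\ge\tau/2$, so by (1) every constrained $F$ has $M(F)\ge(\tau/2)^r$. Hence $|\ln\hat M(F)-\ln M(F)|\le\gamma$. A light set has $M(\{e\})\le3\tau/2$. Therefore $w^*_u=-\ln p_u$ satisfies both kinds of constraints, with slack. If $p_u=0$, then $u$ lies in no heavy set and any large value of $w_u^*$ will do.

Let $w$ be any solution, and apply Lemma 1 to $w-w^*$ and the heavy sets. For each twin class, the probability that all its bits are true differs by at most $3\cdot2^r\gamma$ between $p$ and $\hat p$. These events are independent, there are at most $rK$ of them, and they determine which heavy sets are present. So the two models can be coupled to agree on all heavy sets, except with probability $3\varepsilon/8$.

In each model, some light set is present with probability at most $2K\tau=\varepsilon/4$. The distance is thus at most $7\varepsilon/8$. The remaining slack absorbs the rounding of logarithms and exponentials. □

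Proposition 1 already covers any fixed set of projection-free conjunctive queries evaluated on a common world, even with self-joins.

### 4.2 General case

Let $q$ be aligned. Then all the atoms of a component have the same head variables. A *module* is a component together with values for those variables. It is *true* in a world if the component has a match there with these values.

Each tuple is relevant to at most one module. Its relation name determines the component, because $q$ is self-join-free, and its entries determine the head values. Distinct modules are therefore independent.

An output-tuple of $q(D)$ is returned exactly when its at most $r$ modules are all true. We may thus run Algorithm 1 with modules as bits and $K=|q(D)|\le n^r$.

It remains to realize $\hat p$ on $D$. For each module $u$ of an output-tuple, choose one match in $D$. Give one tuple of the match probability $\hat p_u$, and its other tuples probability 1. Give all remaining tuples of $D$ probability 0. Module $u$ is then true with probability $\hat p_u$. This proves the first part of Theorem 1. □

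The argument also says exactly how much of the ground truth can be rebuilt.

**Corollary 1** *Let $q$ be aligned and $\theta,\theta'\in(0,1]^D$. Then $P_\theta=P_{\theta'}$ if and only if, for every twin class of modules with respect to $q(D)$, the product of its module probabilities is the same under $\theta$ and $\theta'$.*

Proof. Necessity follows from (1) and Lemma 1 with $\gamma=0$. For sufficiency, the answer is a function of the independent events that all modules of a class are true. □

**Example 1 (continued)** *For $q_1$ the modules are the three tuples, and no two are twins. So whole answers determine all three parameters.*

## 5. HARDNESS OF PARAMETER LEARNING

### 5.1 Noisy-or networks

An instance of $q_2$ is a bipartite graph between *outputs* $x$ and *causes* $z$. Write $\theta_z$ for the parameter of $T(z)$ and $\theta_{xz}$ for that of $R(x,z)$, with $\theta_{xz}=0$ for missing links. The answer distribution is known as a *noisy-or network*. The probability that no output in a set $A$ is returned is

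$$N(A)=\prod_z\Big(1-\theta_z+\theta_z\prod_{x\in A}(1-\theta_{xz})\Big). \tag{2}$$

By inclusion-exclusion, these numbers determine the distribution.

**Lemma 2** *Let $q$ be non-aligned. From a bipartite graph without isolated nodes one can build in polynomial time an instance $D$, whose output-tuples correspond to the outputs of the graph, such that:*

1. *every noisy-or network on the graph is an answer distribution of $q$ on $D$;*
2. *under any parameters on $D$, output $x$ is returned exactly when*
$$Y_x=S\wedge U_x\wedge\bigvee_z(R_{xz}\wedge T_z)$$
*holds, where $S,U_x,R_{xz},T_z$ are independent events whose probabilities are products of parameters.*

Proof. There are a head variable $X$, an existential variable $Z$, an atom containing both, and an atom containing $Z$ but not $X$. For each link $(x,z)$, map $X$ to $x$, $Z$ to $z$, and all other variables to one fixed constant. Put the images of all atoms into $D$. Since some atom contains both $X$ and $Z$, the matches of $q$ are exactly these mappings.

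Group the atoms by whether they contain neither variable, only $X$, both, or only $Z$. The conjunctions of the corresponding tuples are the events $S,U_x,R_{xz},T_z$. They use disjoint sets of tuples, which proves claim 2. The last two groups are nonempty, so $R_{xz}$ and $T_z$ can be given any probabilities while $S$ and $U_x$ are certain. This proves claim 1. □

### 5.2 Reduction from triangle partition

Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete (Colbourn [9], building on Holyer [18]). Let $G$ be a tripartite graph with $v$ vertices, $3J$ edges and no isolated vertices. We exhibit a distribution that is easy to sample with one cause per edge, but that can be represented with $J$ shared causes only by finding a partition.

Proof of Theorem 1(a). **The distribution.** Let $t=1-1/v$. A *standard cause* has probability $1/(1+t^3)$, and its links have probability $1-t^2$. If it is linked to $j$ members of $A$, its factor in (2) is

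$$g(j)=\frac{t^3+t^{2j}}{1+t^3}.$$

Direct substitution gives $g(3)g(1)^3=g(2)^3$. Consequently

$$g(j)=g(1)^j\,b^{\binom j2}\quad(0\le j\le3),\qquad b=\frac{g(2)}{g(1)^2}=1+\frac{(1-t)^2}{t}. \tag{3}$$

Let $P$ be the network whose outputs are the vertices of $G$, with one standard cause for each edge. Add an output $o$ that is always returned. We can sample $P$ efficiently. For a set $A$ of vertices spanning $e(A)$ edges,

$$N(A)=g(1)^{\sum_{x\in A}\deg x}\;b^{\,e(A)}. \tag{4}$$

So non-adjacent vertices have covariance 0. Since $g(1)\ge t^2$ and $t^{v-1}\ge1/e$, adjacent vertices have covariance at least $e^{-4}(b-1)\ge1/(55v^2)$.

**The instance.** Take the same outputs, $J$ *free* causes linked to every vertex, and one private cause for each output. Let $D$ be the instance given by Lemma 2.

Suppose that $G$ has a triangle partition. Make each free cause a standard cause of one triangle, with probability 0 on its other links. Let the private cause of vertex $x$ return it with probability $1-g(1)^{(\deg x)/2}$, and let that of $o$ always return it. By (3), this network satisfies (4). Hence $P$ is an answer distribution on $D$.

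**Decoding.** Set $\kappa=1/(100v^2)$, $\xi=\kappa^5/(2J)$ and $\varepsilon=\xi^2/10$. Run the learner on $D$ with samples from $P$. We show that any parameters within distance $\varepsilon$ of $P$ reveal a triangle partition.

Write the learned model as in Lemma 2. It returns $o$ with probability at least $1-\varepsilon$, so making $S$ certain moves it by at most $\varepsilon$. After this change, all covariances are within $6\varepsilon$ of those of $P$. They are therefore at least $\kappa$ on edges, and less than $\xi^2$ on non-edges.

From now on $\theta_z$, $\theta_{xz}$ and $N$ refer to the network formed by the learned events $T_z$ and $R_{xz}$. Put $u_x=\mathbb P[U_x]$ and $N_x=N(\{x\})$. For $x\ne x'$,

$$\mathrm{Cov}(Y_x,Y_{x'})=u_xu_{x'}\big(N(\{x,x'\})-N_xN_{x'}\big).$$

Every vertex lies on an edge, so $u_x\ge\kappa$ and $N_x\ge\kappa$. We may thus define

$$\alpha_{xz}=\frac{\sqrt{\theta_z(1-\theta_z)}\;\theta_{xz}}{1-\theta_z\theta_{xz}},\qquad \ell_{xz}=u_xN_x\alpha_{xz}.$$

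Here $\ell_{xz}\le1$, because $N_x\le1-\theta_z\theta_{xz}$. Equation (2) gives

$$\mathrm{Cov}(Y_x,Y_{x'})=u_xu_{x'}N_xN_{x'}\Big(\prod_z(1+\alpha_{xz}\alpha_{x'z})-1\Big). \tag{5}$$

For each free cause let $C_z=\{x:\ell_{xz}\ge\xi\}$. By (5), every covariance is at least $\ell_{xz}\ell_{x'z}$. So $C_z$ is a clique, and it has at most three vertices because $G$ is tripartite.

For an edge $xx'$, equation (5) gives $\sum_z\alpha_{xz}\alpha_{x'z}\ge\ln(1+\kappa)\ge\kappa/2$. Private causes contribute nothing to this sum. Some free cause therefore has $\ell_{xz}\ell_{x'z}\ge\kappa^4\cdot\kappa/(2J)=\xi$, and both endpoints lie in $C_z$.

Thus $J$ cliques of size at most three cover all $3J$ edges, so they form a triangle partition. We compute these sets by comparing the rational numbers $\ell_{xz}^2$ with $\xi^2$, and accept if they form a partition. This places an NP-complete problem in RP. □

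## 6. HARDNESS FOR ARBITRARY HYPOTHESES

The distribution in Section 5 is easy to sample. Only its representation on $D$ is hard to find. We now build distributions that are hard to learn in any representation. By claim 1 of Lemma 2, it suffices to treat $q_2$.

### 6.1 Hiding a parity

With many outputs, a noisy-or network can report the exact sum of integers attached to its active causes. We attach even or odd integers according to secret bits. The parity of the sum then depends on the secret, and we choose the probabilities so that nothing else does.

Let $m$ be large, $\sigma=m^3$ and $\lambda\in(0,1]$. *Negligible* means $2^{-\Omega(m)}$, uniformly in all other parameters. Put $\omega_\alpha(y)=\exp(-\pi y^2/\alpha^2)$. For a set $C$ of integers, let $\Gamma(C,\alpha)$ be the distribution on $C$ proportional to $\omega_\alpha$.

A *pool* for a bit $b$ is a random set of integers congruent to $b$ modulo 2. It contains each such $g$ independently, with odds $(\lambda/\sigma)\,\omega_\sigma(g)$. Let $\nu$ be the law of the size of a pool for the bit 0.

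Given a secret $s\in\{0,1\}^m$, draw an independent pool for each bit $s_i$. Let $c=(c_1,\dots,c_m)$ list their sizes, let $|c|=\sum_ic_i$, and let $y$ be the sum of the elements of all pools. Then $y\equiv\langle s,c\rangle\pmod2$. Call $c$ *regular* if every entry is at most $m$ and some entry equals 1.

**Lemma 3**

1. *$\lambda/4\le\nu(1)\le\nu(\text{odd})\le0.51\lambda$, and sizes above $m$ have negligible probability.*
2. *The law of $c$ is within negligible distance of the product law $\nu^m$.*
3. *Given a regular $c$, the law of $y$ is within negligible distance of $\Gamma\big(2\mathbb Z+\langle s,c\rangle,\ \sigma\sqrt{|c|}\big)$.*

Proof. See Appendix B. □

Let $E$ be a further independent random bit with arbitrary bias. We call $(c,\,y+E)$ the *trace*.

**Lemma 4** *There are an instance $D_m$ of $q_2$ with $m^{O(1)}$ tuples, a randomized encoder, and a decoder, all computable in polynomial time and depending only on $m$, with the following properties. For every $s$, $\lambda$ and bias of $E$, some answer distribution $P_s$ on $D_m$ is within negligible distance of the encoded trace. The decoder recovers the trace from its encoding, except with negligible probability.*

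Proof. Let $B=m^4$ and $H=3m^6$. Except with negligible probability, all pools lie in $[-B,B]$ and have size at most $m$.

Create a cause $(i,g)$ for each $i\le m$ and $|g|\le B$. Its probability is that of $g$ belonging to pool $i$, which is 0 when the parity is wrong. Create one more cause for $E$.

Each cause has a *load* on the coordinates $0,1,\dots,m$. Cause $(i,g)$ has load 1 on coordinate $i$ and load $g+B$ on coordinate 0. The cause for $E$ has load 1 on coordinate 0. All other loads are 0. The total loads of the active causes are then

$$V_i=c_i\quad(i\ge1),\qquad V_0=y+E+B|c|.$$

They lie in $[0,H]$, and they carry the same information as the trace.

Create $mH^2$ outputs for each coordinate. Link every cause to every output, with probability $1-(1-1/H)^L$, where $L$ is the load of the cause on the output's coordinate. Given the active causes, the outputs are independent, and one on coordinate $i$ is absent with probability $(1-1/H)^{V_i}$. The encoder samples outputs by this rule. It returns the empty relation if some $V_i$ is out of range.

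For consecutive values in $[0,H]$, these probabilities differ by at least $1/(4H)$. The decoder chooses the value that best matches the fraction of absent outputs. By Hoeffding's inequality it errs with probability at most $2(m+1)e^{-m/32}$. □

The link probabilities do not depend on $s$. The bounds below therefore hold even if all the parameters of $R$ are given to the learner.

### 6.2 Statistical learners

Proof of Theorem 1(b). Take $\lambda=1$ and $E=0$. Let $p=\nu(\text{odd})$, so that $1/4\le p\le0.51$. Let $\rho$ be the law of $m$ independent bits, each equal to 1 with probability $p$.

The vector $c$ is regular except with negligible probability. By Lemmas 3 and 4, we can generate $P_s$ up to negligible error as follows:

- Draw $a\sim\rho$ and put $b=\langle s,a\rangle\bmod2$.
- Draw $c$ from $\nu^m$, conditioned on $c\equiv a\pmod2$.
- Draw $y$ from $\Gamma(2\mathbb Z+b,\sigma\sqrt{|c|})$, or put $y=0$ if $c=0$, and encode $(c,y)$.

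Only the first step uses $s$. So for every submitted $f$ there is a function $F(a,b)\in[0,1]$, independent of $s$, such that up to a negligible term

$$\mathbb E_{P_s}[f]=f_0+\sum_a\rho(a)\,\frac{F(a,0)-F(a,1)}2\,(-1)^{\langle s,a\rangle},$$

where $f_0=\mathbb E_\rho[F(a,0)+F(a,1)]/2$. By Parseval's identity, the mean square of the sum over a uniform $s$ is at most

$$\sum_a\rho(a)^2=\big(p^2+(1-p)^2\big)^m\le(5/8)^m.$$

Fix the learner's random choices, and answer every $f$ by $f_0$. Suppose it submits at most $2^{\iota m}$ functions with tolerance $2^{-\iota m}$, for a small constant $\iota>0$. By Markov's inequality and a union bound, all the answers are valid for all but a negligible fraction of the secrets. The resulting output does not depend on $s$.

That output is within $1/10$ of at most one $P_s$. Indeed, let $s'\ne s$. The decoded trace satisfies $y\equiv\langle s,c\rangle$ with probability $1-o(1)$ under $P_s$. Under $P_{s'}$ it does so with probability at most $(1+|1-2p|)/2+o(1)\le3/4+o(1)$. So the two distributions are more than $1/5$ apart.

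Against an oracle that answers $f_0$ whenever this is valid, the learner thus succeeds with negligible probability over a uniform $s$. Since $n=m^{O(1)}$, the claim follows. □

### 6.3 Generator learners

A generator learner turns polynomially many samples into an unlimited supply. We choose $\lambda$ so that quasi-polynomially many samples expose the hidden parity, while polynomially many can be simulated from noisy equations.

Proof of Theorem 1(c). Assume an efficient generator learner. Put $\beta=1/m$, $\mathbb P[E=0]=1/2+\beta/4$ and $\varepsilon=\beta/100$. On $D_m$ the learner uses at most $m^d$ samples, for a constant $d\ge3$ that does not depend on $\lambda$. Set $C=32(d+1)$ and $\lambda=C\ln m/m$.

Choose $k$ so large that Assumption 1 holds for $m^{d+2}$ equations, and that

$$(1-2\eta)^{2C\ln m/(k-1)}\ge\beta. \tag{6}$$

We describe a distinguisher, assuming first that its input consists of noisy equations for $s$.

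**Step 1: labeled vectors.** We produce pairs $(c,\tilde b)$, where $c\sim\nu^m$ and, given $c$, the bit $\tilde b$ equals $\langle s,c\rangle\bmod2$ with probability $(1+\beta)/2$.

Guess $s_1$, and suppose that the guess is right. Equations whose last index is 1 then yield noisy $(k-1)$-equations.

Draw $c\sim\nu^m$ and let $j$ be its number of odd entries. By Lemma 3 and Chernoff bounds, $c$ is regular and $\ln m\le j\le2C\ln m$, except with probability $O(m^{-d-1})$. In the exceptional case we reject.

For large $m$ we have $j\ge k^2$, so $j$ is a sum of parts equal to $k$ or $k-1$. Add up fresh equations of these widths, retrying if an index repeats. The result is a uniform set of $j$ indices with a noisy parity. By (6), its label is correct with a known probability of at least $(1+\beta)/2$. Add noise to make this probability exact.

Finally, apply to $c$ a uniform permutation among those that send its odd positions to this set. Since $\nu^m$ is exchangeable, the law of $c$ is preserved.

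Each pair uses $O(m\log m)$ equations in expectation. With probability $1-o(1)$ we can produce $m^d+m^3$ pairs.

**Step 2: sampled answers.** Fix a regular $c$ and put $\alpha=\sigma\sqrt{|c|}$. Let $A_b$ be the law of $y+E$ when $y\sim\Gamma(2\mathbb Z+b,\alpha)$. We need a sample of $A_b$ for the true parity $b$, but we know only $\tilde b$.

For $|u|\le\alpha m$ we have $\omega_\alpha(u-1)/\omega_\alpha(u)=1+O(m^{-2})$. The normalizing constants for the two parities agree up to a negligible relative error, by equation (7) in Appendix B. On this range, therefore,

$$\frac{|A_0(u)-A_1(u)|}{A_0(u)+A_1(u)}=\frac\beta2+O(m^{-2})\le\beta.$$

It follows that

$$Q_b=\frac{A_0+A_1}2+\frac{A_b-A_{1-b}}{2\beta}$$

is nonnegative on this range. It has total mass 1 and negligible absolute mass elsewhere, so we can sample it efficiently up to negligible error. Moreover,

$$\frac{1+\beta}2\,Q_b+\frac{1-\beta}2\,Q_{1-b}=A_b.$$

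We draw $u\sim Q_{\tilde b}$ and encode $(c,u)$. By Lemmas 3 and 4, the $m^d$ relations obtained in this way are jointly within distance $o(1)$ of independent samples from $P_s$. We run the learner on them, and reject if it does not return a circuit within its time bound.

**Step 3: prediction.** Suppose that the circuit is within $\varepsilon$ of $P_s$. Decode a sample and reduce the trace modulo 2, obtaining a pair $(a,b)$. Let $\rho$ be the law of $c\bmod2$ under $\nu^m$. Under $P_s$, up to negligible total error, the pair has probability

$$\rho(a)\Big(\frac12\pm\frac\beta4\Big),$$

with the plus sign exactly when $b\equiv\langle s,a\rangle$.

Only $m^{O(\log m)}$ vectors $a$ have weight at most $2C\ln m$. By running the circuit $m^{O(\log m)}$ times, we estimate its probabilities for all these pairs with total error at most $\varepsilon$, with high probability. The estimates then differ from the displayed values by at most $4\varepsilon$ in total.

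For each such $a$, predict the bit with the larger estimate. A wrong prediction contributes at least $\rho(a)\beta/2$ to the total error. So the wrongly predicted vectors have mass at most $8\varepsilon/\beta=0.08$.

**Step 4: testing.** On a fresh pair from Step 1, the prediction for $c\bmod2$ equals $\tilde b$ with probability at least $1/2+0.4\beta$. Accept if it agrees with at least a fraction $1/2+0.2\beta$ of the remaining $m^3$ pairs.

For noisy equations we accept with probability at least $\frac12\cdot\frac23-o(1)$, where the factor $\frac12$ accounts for the guess. For uniform labels, the test labels are uniform and independent of the predictions, so we accept with probability $o(1)$. The running time is $m^{O(\log m)}$, which contradicts Assumption 1. □

## 7. RELATED WORK

Meneghetti et al. [23] learn from sampled answers by Bayesian updates and expectation maximization. Their complexity results concern a single update, rather than the outcome of learning. Dylla and Theobald [14] fit tuple probabilities to prescribed marginals of lineage formulas and show that this is hard in general. Gutmann et al. [16] study maximum likelihood for probabilistic logic programs. None of these works classifies queries by the learnability of their answer distribution. The condition in Definition 3 is one of the two that define the t-hierarchical queries of Berkholz et al. [4], who study query evaluation under updates.

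Kearns et al. [20] learn distributions generated by OR gates of bounded fan-in over uniform bits. Proposition 1 treats the dual gates with known wiring and arbitrary unknown biases. The ratio in Example 1 is familiar from network tomography [7]. Noisy-or networks are learnable under structural or randomness assumptions [3, 17], by methods based on (2). Theorem 1 shows that some such assumption is needed. The connection between latent causes and clique covers appears in [22]. Identity (3) is what lets us sample the hard distribution without knowing the cover.

The closest lower bounds we know concern mixtures of product distributions [8, 15], and at constant accuracy they are quasi-polynomial. Noisy parities have also been embedded in hidden Markov models [24] and restricted Boltzmann machines [5], using non-monotone interactions that a noisy-or network lacks. Hiding structure under a discrete Gaussian is the idea behind [6, 13], and the convolution step in Appendix B is standard in lattice cryptography [25]. The Parseval argument is the classical one for statistical queries on parities [19]. Choosing the width of the equations after fixing the learner's polynomial follows the approach of [11].

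## 8. CONCLUSIONS AND FUTURE WORK

A simple syntactic test decides whether the answer distribution of a self-join-free conjunctive query can be learned efficiently. For aligned queries, a linear program over joint frequencies suffices. For all other queries the samples contain enough information, but the problem is computationally hard in each of the three senses of Theorem 1.

Three questions remain. The exponent in the sample bound of Algorithm 1 grows with the query, and we do not know whether near-linear sample size is achievable in polynomial time. Part (c) depends on Assumption 1, and a weaker assumption may suffice. Finally, our classification does not cover self-joins or sets of queries, where one part of the evidence may expose the causes hidden in another.

## APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D$, $n$ | Instance and its number of tuples |
| $r$ | Number of atoms in the query |
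| $P_\theta$ | Distribution of the whole answer |
| $M(F)$ | Probability that all output-tuples in $F$ are returned |
| $N(A)$ | Probability that no output in $A$ is returned |
| $s$, $m$ | Secret and its length |
| $c$, $y$ | Pool sizes and sum of the pool elements |
| $\nu$ | Law of the size of a pool for the bit 0 |
| $\omega_\alpha$, $\Gamma(C,\alpha)$ | Gaussian weight and discrete Gaussian on $C$ |

## B. PROOFS

Proof of Lemma 3. We use one consequence of Poisson summation. For $\alpha\ge Lm$ and every real $h$,

$$\sum_{u\in L\mathbb Z}\omega_\alpha(u-h)=\frac\alpha L\sum_{l\in\mathbb Z}e^{-\pi l^2\alpha^2/L^2}\cos\frac{2\pi lh}L=\frac\alpha L\Big(1+O\big(e^{-m^2}\big)\Big). \tag{7}$$

**Claim 1.** By (7), the odds in a pool of either parity sum to some $\Sigma\in[0.49\lambda,\,0.51\lambda]$. The pool is nonempty with probability at most $\Sigma$. It has exactly one element with probability at least $\Sigma e^{-\Sigma}\ge\lambda/4$. It has at least $j$ elements with probability at most $\Sigma^j/j!$, which is negligible for $j>m$.

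**Claim 2.** Consider one pool for the bit $b$, and fix $1\le j\le m$. A given set $\{g_1,\dots,g_j\}$ of integers of parity $b$ equals the pool with probability

$$Z_b^{-1}(\lambda/\sigma)^j\exp\Big(-\pi\sum_ig_i^2/\sigma^2\Big),$$

where $Z_b^{-1}$ is the probability of the empty pool. If the set has sum $u$, then

$$\sum_ig_i^2=\frac{u^2}j+\sum_i\Big(g_i-\frac uj\Big)^2.$$

The last term does not change when all elements are shifted by the same amount. Let $\phi_j(u)$ be the sum of $\exp\big(-\pi\sum_i(g_i-u/j)^2/\sigma^2\big)$ over all sets of $j$ even integers with sum $u$. It vanishes for odd $u$, and shifting all elements by 2 shows that it has period $2j$. Shifting all elements by $b$ gives

$$\mathbb P[\text{size }j,\ \text{sum }u]=Z_b^{-1}(\lambda/\sigma)^j\;\omega_{\sigma\sqrt j}(u)\;\phi_j(u-jb). \tag{8}$$

Since $\sigma\sqrt j\ge2jm$, equation (7) shows that all cosets of $2j\mathbb Z$ have the same $\omega_{\sigma\sqrt j}$-mass, up to a factor $1+O(e^{-m^2})$. Summing (8) over $u$, we find that $Z_b\,\mathbb P[\text{size }j]$ is independent of $b$ up to such a factor. This also holds for $j=0$.

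So the two size laws, conditioned on size at most $m$, are within distance $O(e^{-m^2})$. Larger sizes have negligible probability. Summing the errors over the $m$ pools proves the claim.

**Claim 3.** Condition on a regular $c$. The pools remain independent. By (8) and periodicity, the sum of a pool of size $j\ge1$ for the bit $b$ is a mixture of distributions $\Gamma(C,\sigma\sqrt j)$, where $C$ ranges over the cosets of $2j\mathbb Z$ inside $2\mathbb Z+jb$. For $j=1$ it is exactly $\Gamma(2\mathbb Z+b,\sigma)$.

Start from a pool of size 1, and add the other nonempty pools one at a time. Suppose that the running sum has law $\Gamma(2\mathbb Z+b',\alpha')$ with $\alpha'\ge\sigma$. We add a variable with law $\Gamma(C,\alpha)$, where $\alpha=\sigma\sqrt j$. For $y\equiv b'+jb\pmod2$, the probability that the new sum equals $y$ is proportional to

$$\sum_{u\in C}\omega_\alpha(u)\,\omega_{\alpha'}(y-u)=\omega_{\sqrt{\alpha^2+\alpha'^2}}(y)\sum_{u\in C}\omega_\zeta\Big(u-\frac{\alpha^2y}{\alpha^2+\alpha'^2}\Big),$$

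where

$$\zeta=\frac{\alpha\alpha'}{\sqrt{\alpha^2+\alpha'^2}}\ge\frac\sigma{\sqrt2}\ge2jm.$$

By (7), the last sum is independent of $y$ up to a factor $1+O(e^{-m^2})$. The new sum is therefore within distance $O(e^{-m^2})$ of

$$\Gamma\Big(2\mathbb Z+b'+jb,\ \sqrt{\alpha^2+\alpha'^2}\Big).$$

This law does not depend on $C$, so the same bound holds for the mixture. After at most $m$ steps, the parities add up to $\langle s,c\rangle$ and the squared widths add up to $\sigma^2|c|$. The accumulated error is negligible. □
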